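# How to Search a Partial Order Without Counting Its Ideals

Claude

*Autonomous unpublished manuscript*

## Abstract

Linial and Saks proved in 1985 that data arranged according to a partial order can be searched with $O(\log N)$ comparisons, where $N$ is the number of ideals of the order. No strategy can use fewer than $\log N$. Their strategy chooses its comparisons by counting ideals, which is not known to be tractable even approximately, and efficient strategies meeting their bound have been known only for special classes of orders. We give a randomized polynomial time strategy that uses at most $7\log N$ comparisons on every partial order. When the width of the order is $o(\log N)$, it uses $(1+o(1))\log N$.

The method comes from differential privacy. Following Neel, Roth and Wu, we replace an intractable sampling problem with an optimization problem that has random weights, and we analyze it by shifting the weights in favor of the winner. The same method gives a polynomial time algorithm for private isotonic regression over any partial order, answering a question of Ghazi, Kamath, Kumar and Manurangsi. For monotone classification, its error is optimal up to a universal constant on every order.

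## 1 Introduction

Binary search extends well beyond sorted lists. Suppose that numbers are stored at the elements of a known partially ordered set (poset) $P$, with larger numbers at larger elements. A matrix with sorted rows and columns is one example. A search key determines an *ideal* of $P$, namely the downward closed set of locations holding smaller numbers. If $P$ has $N$ ideals, then searching for a key takes at least $\log N$ comparisons in the worst case [LS85a]. (All logarithms are base 2 unless written $\ln$.) Linial and Saks [LS85b] showed that $O(\log N)$ comparisons always suffice, because every poset has a *central element*: one that belongs to a constant fraction of the ideals and is missing from a constant fraction.

Their theorem does not say how to find the next comparison. Counting ideals is #P-complete [PB83]. Counting them approximately is equivalent to approximately counting independent sets in bipartite graphs (#BIS), for which no efficient algorithm is known [DGGJ04]. Faigle, Lovász, Schrader and Turán [FLST86] took up the problem of meeting the Linial–Saks bound efficiently. They solved it for series-parallel orders and interval orders, and gave evidence that the general case might be hard. Steiner [Ste87] solved it for two-dimensional orders. To our knowledge, the general case has remained open.

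Private data analysis has met a similar obstacle. Its generic learning algorithm samples from a distribution over exponentially many hypotheses, and sampling can be hard even when optimization is easy. Neel, Roth and Wu [NRW18] showed how to get by with optimization alone. They put random weights on a small set of examples that separates the hypotheses, and return the exact optimizer. To analyze this, they move the weights in a direction that *depends on the winner*. The move keeps the winner in place, widens its lead, and changes the probability of the weights by a bounded factor.

Optimizing over ideals takes only a minimum cut, so their idea is a candidate for the search problem. To apply it, we need a perturbation with two properties:

1. The expected value of the perturbed optimum should be $O(\log N)$, however many elements $P$ has.
2. For any element $x$, moving a *single* weight should widen the lead of an ideal containing $x$ over all ideals that omit $x$.

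Both hold if an ideal collects the weights of its maximal elements only.

### 1.1 Overview of Our Results

#### 1.1.1 Definitions

In the *ideal search problem* we are given a nonempty poset $P$ on $n$ elements. We must identify an unknown ideal $I$ by asking queries of the form "is $x\in I$?". Searching for a key reduces to this problem with no additional queries (Remark 1). We write $w$ for the *width* of $P$, the size of its largest antichain. It always satisfies $w\le\log N$.

#### 1.1.2 Searching

Our main result (Theorem 2) is a randomized polynomial time algorithm that always identifies $I$, and with high probability makes at most

$$\log N+w\log\frac{\log N}{w}+6w\;\le\;7\log N$$

queries.

The best efficient guarantee we know of for general posets is $O(w\log(1+n/w))$, which comes from running binary search on each of $w$ chains. This can exceed $\log N$ by a factor of order $\log n$. For example, stack $2^w$ antichains of size $w$, each entirely above the previous one. Then $\log N\le 2w$, while $w\log(n/w)=w^2$.

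#### 1.1.3 Private Isotonic Regression

Ghazi et al. [GKKM22] study the problem of fitting a monotone function $P\to[0,1]$ to $m$ records under $\varepsilon$-differential privacy. For Lipschitz losses they obtain excess risk $O\big(w\log n\cdot\log^2(2+\varepsilon m)/(\varepsilon m)\big)$. On general posets their algorithm takes time exponential in $w$, and they ask whether it can be made faster.

We give an algorithm that computes a single minimum cut in a graph of polynomial size. It also replaces $w\log n$ in their bound by $\log N$ (Theorems 3–5). For monotone classification its excess error is $O(\log N/(\varepsilon m))$, and we prove a matching lower bound for every poset (Theorem 6).

#### 1.1.4 A Barrier Result

Our search algorithm does not find central elements. Theorem 7 records a reason to avoid them: an efficient algorithm for finding them would give an approximation scheme for #BIS.

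### 1.2 Additional Related Work

The analogous question for *sorting* was settled by Kahn and Kim [KK95], who replaced the number of linear extensions with graph entropy. Cardinal et al. [CFJJM13] later brought the leading constant arbitrarily close to one, at the cost of a term linear in $n$. Ideal search also appears in active learning of monotone classifiers, where Tao [Tao18] gives bounds in terms of $w\log(n/w)$.

The outer loop of our algorithm is a weighted binary search on each chain in turn. We take it from the poset sorting algorithm of Daskalakis et al. [DKMRV11], whose weights are exact counts. With exact counts of ideals, this loop would make at most $\log N+2w$ queries. Our contribution is a set of weights that can be computed efficiently.

Barvinok and Samorodnitsky [BS07] showed that the expected maximum of random weights over a set family estimates the logarithm of its size. Our potential is such an estimate. Hazan, Maji and Jaakkola [HMJ13] use related estimates to sample one variable at a time. Both works branch on a variable that carries its own noise. A query to a poset branches on whether an antichain meets an entire upward closed set, and we handle this with the shift argument of [NRW18]. A discrete shift of the same kind appears in Ta-Shma's proof of the isolation lemma [TaS15].

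In differential privacy, Dalirrooyfard, Mitrović and Nevmyvaka [DMN23] compute minimum $s$–$t$ cuts by perturbing and then optimizing, with error linear in the number of vertices. Our use of dyadic scales follows the range halving of [GKKM22]. Our lower bound is a packing version of the Littlestone dimension bound of Feldman and Xiao [FX15].

## 2 Preliminaries

### 2.1 Posets and Binary Search

Subsets of $P$ carry the induced order. We write ${\downarrow}x=\{u:u\le x\}$ and ${\uparrow}x=\{u:u\ge x\}$. We write $N(Q)$ for the number of ideals of $Q\subseteq P$, so that $N=N(P)$.

Taking maximal elements is a bijection from ideals to antichains, where the empty set counts as both. Every subset of an antichain is an antichain, so $2^w\le N$. Dividing the ideals of $Q$ according to whether they omit or contain $x\in Q$ gives

$$N(Q)=N(Q\setminus{\uparrow}x)+N(Q\setminus{\downarrow}x).\tag{1}$$

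We use three classical results. The third is needed only for the lower bound and the barrier.

**Fact 1 ([Dil50]).** $P$ can be partitioned into $w$ chains. Such a partition can be found in polynomial time by bipartite matching.

**Fact 2 ([GM59]).** Given positive rationals $p_0,\dots,p_k$ summing to 1, one can construct in polynomial time a strategy that identifies any $j\in\{0,\dots,k\}$ using at most $\log(1/p_j)+2$ questions of the form "is $j\ge t$?".

Call an element *$\delta$-central* if the fraction of ideals containing it lies in $[\delta,1-\delta]$.

**Fact 3 ([LS85b]).** Every nonempty finite poset has a $\delta_0$-central element, where $\delta_0=(3-\log 5)/4>1/8$.

### 2.2 Random Weights and Oracles

We write $Z\sim\mathrm{Geo}(\rho)$ if $Z$ is a nonnegative integer with $\Pr[Z\ge t]=(1+\rho)^{-t}$ for all integers $t\ge0$. For a vector of independent $\mathrm{Geo}(\rho)$ variables, adding 1 to one coordinate of an outcome divides its probability by exactly $1+\rho$. A $\mathrm{Geo}(1)$ variable counts the tails before the first head of a fair coin. It has mean 1 and variance 2.

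For a weight vector $z$ and a set $A$, let $z(A)=\sum_{u\in A}z_u$.

**Lemma 1.** Let $\mathcal F$ be a nonempty finite family of sets, each of size at most $r$. Let $Z$ have independent $\mathrm{Geo}(\rho)$ coordinates. For every $1<\theta<1+\rho$,

$$\mathbb E\max_{A\in\mathcal F}Z(A)\le\frac{\log|\mathcal F|+r\log\frac{\rho}{1+\rho-\theta}}{\log\theta}.$$

*Proof.* Summing a geometric series gives $\mathbb E\,\theta^{Z_u}=\rho/(1+\rho-\theta)\ge1$. By Jensen's inequality,

$$\theta^{\mathbb E\max_A Z(A)}\le\sum_{A\in\mathcal F}\mathbb E\,\theta^{Z(A)}\le|\mathcal F|\Big(\frac{\rho}{1+\rho-\theta}\Big)^r.\qquad\blacksquare$$

**Definition 1.** For $Q\subseteq P$ and nonnegative weights $z$, let $M(Q,z)$ be the largest weight of an antichain in $Q$. The *potential* of $Q$ is

$$\Phi(Q)=\mathbb E\,M(Q,Z),$$

where the coordinates of $Z$ are independent $\mathrm{Geo}(1)$ variables.

Note that $\Phi(\emptyset)=0$ and $0\le\Phi(Q)\le n$. The function $M$ is our optimization oracle. It can be evaluated exactly with one minimum cut (Appendix A).

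## 3 Efficient Search

### 3.1 The Algorithm

The algorithm maintains a set $Q$ of undecided elements. It locates the ideal along one chain at a time. Each possible outcome is weighted according to the potential of the set it would leave undecided.

> **Perturbed Antichain Search (PAS)**
>
> **Given:** A poset $P$ and a failure probability $\beta\in(0,1/2]$.
> **Input:** Query access to an ideal $I$.
> **Output:** The ideal $I$.
>
> Partition $P$ into chains $C_1,\dots,C_w$, and set $Q=P$. For $i=1,\dots,w$, skipping any $i$ with $C_i\cap Q=\emptyset$:
>
> 1. List $C_i\cap Q$ as $c_1<\dots<c_k$. For $0\le j\le k$, let $Q_j=Q\setminus({\downarrow}c_j\cup{\uparrow}c_{j+1})$, with the convention ${\downarrow}c_0={\uparrow}c_{k+1}=\emptyset$.
> 2. By sampling, compute positive rationals $v_0,\dots,v_k$. Each should satisfy $|\log v_j-\Phi(Q_j)|\le1/40$, except with probability $\beta/(2n)$.
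> 3. Find $j=|I\cap\{c_1,\dots,c_k\}|$ using Fact 2, with probabilities proportional to $v_0,\dots,v_k$. The question "is $j\ge t$?" is the query "is $c_t\in I$?".
> 4. Mark ${\downarrow}c_j$ as inside $I$ and ${\uparrow}c_{j+1}$ as outside $I$. Set $Q=Q_j$.
>
> Output the elements marked as inside.

**Theorem 1.** PAS always outputs $I$. It computes $O(n^2\log(n/\beta))$ minimum cuts and runs in expected time polynomial in $n$ and $\log(1/\beta)$.

*Proof.* An ideal meets a chain in a prefix, so all marks made in Step 4 are correct. An element leaves $Q$ only when it is marked. After iteration $i$, the set $Q$ is disjoint from $C_i$. Hence $Q$ is empty at the end, and the output is $I$.

Step 2 requires at most $n+w\le2n$ estimates over the whole run. The function $M(Q_j,\cdot)$ is 1-Lipschitz in each coordinate, so the Efron–Stein inequality bounds the variance of $M(Q_j,Z)$ by $2n$. A median of means over $O(n\log(n/\beta))$ fresh samples therefore estimates $\Phi(Q_j)$ to within $1/50$, except with probability $\beta/(2n)$. We clip this estimate to $[0,n]$ and take $v_j$ to be a rational of $O(n)$ bits whose logarithm is within $1/200$ of it. Each weight is sampled with two coin tosses in expectation. $\blacksquare$

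### 3.2 Intuition and Proof Outline

Suppose that we could use the weights $N(Q_j)$. They sum to $N(Q)$, so an iteration with outcome $j$ would cost at most $\log N(Q)-\log N(Q_j)+2$ queries. These costs telescope.

It is not enough to know that $\Phi$ approximates $\log N$. The approximation can be off by an additive term of order $w$ or more, and we cannot afford that error in each of $w$ iterations. We need $2^\Phi$ to obey a recurrence of its own. The proof has four steps.

1. Consider the lead of the best antichain meeting ${\uparrow}x$ over the best antichain avoiding it. A shift of one weight shows that the tail of this lead falls by at most half per unit (Lemma 2).
2. This tail bound gives an analogue of (1) for $2^\Phi$, with a constant factor lost on *only one* of the two terms (Lemma 3).
3. We expand the lossless term repeatedly along a chain. The constant is then lost only once per chain, whatever its length (Lemma 4).
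4. The initial potential is close to $\log N$, because antichains have at most $w$ elements (Lemma 5).

### 3.3 The Main Theorem

**Theorem 2.** For every nonempty poset $P$ and every ideal $I$, with probability at least $1-\beta$, the number of queries made by PAS is at most

$$\log N+w\log\frac{\log N}{w}+6w\;\le\;7\log N.$$

*Proof.* Fix $R\subseteq P$ and $x\in R$. For a vector $z$ of nonnegative integer weights, define:

- $X(z)$, the largest weight of an antichain of $R$ that meets ${\uparrow}x$. There is such an antichain, namely $\{x\}$.
- $Y(z)=M(R\setminus{\uparrow}x,z)$, the largest weight of an antichain of $R$ that avoids ${\uparrow}x$.

Let $D=X(Z)-Y(Z)$, where $Z$ has independent $\mathrm{Geo}(1)$ coordinates. This is an integer-valued random variable with finite mean.

**Lemma 2.** For every integer $s$, $\ \Pr[D\ge s+1]\ge\frac12\Pr[D\ge s]$.

*Proof.* List the antichains of $R$ that meet ${\uparrow}x$ in a fixed order. For each such antichain $A$, fix an element $u(A)\in A\cap{\uparrow}x$. Let $A(z)$ be the first antichain on the list with weight $X(z)$. Define

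$$f(z)=z+e_{u(A(z))},$$

where $e_u$ is the unit vector at $u$.

Passing from $z$ to $f(z)$ adds 1 to the weight of $A(z)$, and at most 1 to the weight of any other antichain. So $A(z)$ is still heaviest on the list, and all earlier antichains are still strictly lighter. That is, $A(f(z))=A(z)$. We can therefore recover $z$ from $f(z)$, so $f$ is injective.

We have $X(f(z))=X(z)+1$. We also have $Y(f(z))=Y(z)$, since the changed coordinate lies in ${\uparrow}x$. Thus $f$ maps the event $\{D\ge s\}$ injectively into $\{D\ge s+1\}$. Finally, $\Pr[Z=f(z)]=\frac12\Pr[Z=z]$. Summing over $z$ proves the lemma. $\square$

From now on, let $\kappa=(\ln2)/2$.

**Lemma 3.** For every $R\subseteq P$ and $x\in R$,

$$2^{\Phi(R)}\ge2^{\Phi(R\setminus{\uparrow}x)}+\kappa\,2^{\Phi(R\setminus{\downarrow}x)}.$$

*Proof.* Let $a=\mathbb E\max(D,0)$ and $b=\mathbb E\max(-D,0)$, so that $\mathbb ED=a-b$. Let $r=2\Pr[D\ge1]$. Since $\Pr[D\ge s]>0$ for some $s$, Lemma 2 gives $0<r\le2$.

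Applying Lemma 2 upward from 1 gives

$$a=\sum_{t\ge1}\Pr[D\ge t]\ge\sum_{t\ge1}r2^{-t}=r.$$

Applying it downward gives $\Pr[D\ge-t]\le r2^t$ for all integers $t\ge0$. Choose an integer $T\ge0$ such that $y=r2^T$ lies in $[1,2]$. On this interval $\log y\ge y-1$. Therefore

$$b=\sum_{t\ge0}\big(1-\Pr[D\ge-t]\big)\ge\sum_{t=0}^{T-1}(1-r2^t)=\log\frac yr-y+r\ge\log\frac1r+r-1.$$

Using $r\ln2\le2^r-1$ and then $r\le a$, we obtain

$$\kappa\,2^{-b}\le(r\ln2)\,2^{-r}\le1-2^{-r}\le1-2^{-a}.$$

Multiplying by $2^a$ and rearranging yields

$$2^a\ge1+\kappa\,2^{\mathbb ED}.\tag{2}$$

It remains to express (2) in terms of $\Phi$. Since $M(R,z)=\max(X(z),Y(z))$, we have

$$a=\Phi(R)-\Phi(R\setminus{\uparrow}x).$$

Next, take any antichain of $R\setminus{\downarrow}x$. Either it meets ${\uparrow}x$, or all of its elements are incomparable to $x$ and we can add $x$ to it. Weights are nonnegative, so $X(z)\ge M(R\setminus{\downarrow}x,z)$. Hence

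$$\mathbb ED\ge\Phi(R\setminus{\downarrow}x)-\Phi(R\setminus{\uparrow}x).$$

Substitute these two relations into (2) and multiply by $2^{\Phi(R\setminus{\uparrow}x)}$. $\square$

**Lemma 4.** In every iteration of PAS, $\ \sum_{j=0}^k2^{\Phi(Q_j)}\le2^{\Phi(Q)}/\kappa$.

*Proof.* Let $R_j=Q\setminus{\uparrow}c_{j+1}$, so that $R_0=Q_0$ and $R_k=Q$. For $1\le j\le k$ we have

$$c_j\in R_j,\qquad R_j\setminus{\uparrow}c_j=R_{j-1},\qquad R_j\setminus{\downarrow}c_j=Q_j.$$

Lemma 3 gives $2^{\Phi(R_j)}-2^{\Phi(R_{j-1})}\ge\kappa\,2^{\Phi(Q_j)}$. Summing over $j$,

$$2^{\Phi(Q)}\ge2^{\Phi(Q_0)}+\kappa\sum_{j=1}^k2^{\Phi(Q_j)}.$$

The lemma follows because $\kappa\le1$. $\square$

**Lemma 5.** Let $\alpha=w/\log N\in(0,1]$ and $G(\alpha)=1+\alpha\log(1/\alpha)+2.42\,\alpha$. Then $G(\alpha)\le3.42$ and $\Phi(P)\le G(\alpha)\log N$.

*Proof.* On $(0,1]$ we have $G'(\alpha)=\log(1/\alpha)-\log e+2.42>0$. So $G(\alpha)\le G(1)=3.42$.

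Apply Lemma 1 to the $N$ antichains of $P$, with $r=w$, $\rho=1$ and $\theta=2-\alpha/2$. This gives

$$\Phi(P)\le\frac{1+\alpha+\alpha\log(1/\alpha)}{\log\theta}\,\log N.$$

By concavity, $\log\theta=1+\log(1-\alpha/4)\ge1-\alpha\log(4/3)\ge1-0.4151\,\alpha$. Since $0.4151\cdot3.42<1.42$,

$$G(\alpha)\log\theta\ge G(\alpha)-1.42\,\alpha=1+\alpha+\alpha\log(1/\alpha).$$

Combining the two displays proves the lemma. $\square$

We can now count queries. With probability at least $1-\beta$, all estimates in Step 2 are accurate. On this event, Lemma 4 shows that the probabilities used in Step 3 satisfy

$$p_j=\frac{v_j}{\sum_tv_t}\ge\kappa\,2^{\Phi(Q_j)-\Phi(Q)-1/20}.$$

By Fact 2, an iteration with outcome $j$ makes at most

$$\Phi(Q)-\Phi(Q_j)+\log\frac1\kappa+\frac1{20}+2\;\le\;\Phi(Q)-\Phi(Q_j)+3.58$$

queries, where we used $\log(1/\kappa)<1.53$. There are at most $w$ iterations, and the potentials telescope from $\Phi(P)$ to $\Phi(\emptyset)=0$. By Lemma 5, the total is at most

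$$G(\alpha)\log N+3.58\,w=\log N+w\log\frac{\log N}{w}+6w.$$

The left side is at most $(3.42+3.58)\log N=7\log N$. $\blacksquare$

**Remark 1 (Searching for a key).** Let $F:P\to\mathbb R$ be order preserving and let $\tau$ be a key. Run PAS on $I=\{x:F(x)<\tau\}$, answering each query with one comparison. If $\tau$ is stored anywhere, it is stored at some minimal element $u$ of $P\setminus I$. By minimality, $u$ can be marked as outside only in an iteration where $u=c_{j+1}$. In that iteration the algorithm must query $u$, since no other question distinguishes outcome $j$ from outcome $j+1$. So the key is found whenever it is present.

**Remark 2 (One strategy for all ideals).** The weight vectors can be drawn once, before any query is made, and then reused. By a union bound, $O(n^2+n\log(1/\beta))$ vectors give accurate estimates for all $2^n$ subsets of $P$ with probability at least $1-\beta$. They then define a deterministic strategy, computable in polynomial time, that meets the bound of Theorem 2 for every ideal simultaneously.

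## 4 Efficient Private Isotonic Regression

A dataset $S$ consists of $m$ records $(x_i,y_i)$ with $x_i\in P$. The poset is public. An algorithm is *$\varepsilon$-differentially private* if replacing one record changes the probability of any set of outputs by a factor of at most $e^\varepsilon$ [DMNS06].

Let $\ell(v,y)$ be a loss that is $L$-Lipschitz in $v\in[0,1]$. The *risk* of $f:P\to[0,1]$ is $\frac1m\sum_i\ell(f(x_i),y_i)$. The *excess risk* of $f$ is its risk minus the least risk of a monotone function. For running time bounds, we assume that $\varepsilon$ and $L$ are rational, and that $\ell$ takes efficiently computable rational values at rational points.

### 4.1 The Algorithm

Privacy requires a shift whether or not the winning ideal contains a given element. We therefore put weights on both sides of its boundary. For an ideal $I$, let

$$\partial I=\{(u,0):u\text{ is maximal in }I\}\cup\{(u,1):u\text{ is minimal in }P\setminus I\}.$$

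Each of the two parts comes from an antichain, so $|\partial I|\le2w$.

Fix an integer $h\ge1$, and let $K=2^h$ and $\lambda=L/(K-1)$. A *grid function* is a monotone map $g:P\to\{0,\dots,K-1\}$. For $1\le j<K$, let $I_j(g)$ be the ideal $\{x:g(x)<j\}$, and let $b_j$ be the largest power of two dividing $j$. Given weights $z=(z_1,\dots,z_{K-1})$, where each $z_j$ is indexed by $P\times\{0,1\}$, define

$$B(g,z)=\lambda\sum_{j=1}^{K-1}b_j\,z_j\big(\partial I_j(g)\big),\qquad J_S(g,z)=\sum_{i=1}^m\ell\Big(\frac{g(x_i)}{K-1},y_i\Big)-B(g,z).$$

> **Boundary-Perturbed Regression (BPR)**
>
> **Given:** A poset $P$, an integer $h\ge1$, and a privacy parameter $\varepsilon\in(0,1]$.
> **Input:** A dataset $S$.
> **Output:** A monotone function $P\to[0,1]$.
>
> 1. Draw all coordinates of $Z$ independently from $\mathrm{Geo}(\rho)$, where $\rho=\varepsilon/(2h)$.
> 2. Let $g$ be the lexicographically first grid function that minimizes $J_S(g,Z)$.
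> 3. Output $g/(K-1)$.

**Theorem 3.** BPR can be implemented with one minimum cut in a graph with $O(nK)$ vertices.

The construction is in Appendix A. We turn to accuracy.

**Theorem 4.** The expected risk of BPR exceeds that of the best rescaled grid function by at most $11Lh^2\log N/(\varepsilon m)$. With $h=\lceil\log(2+\varepsilon m)\rceil$, it runs in expected time polynomial in the input length and $1/\varepsilon$, and its expected excess risk is

$$O\left(\frac{L\log N\cdot\log^2(2+\varepsilon m)}{\varepsilon m}\right).$$

*Proof.* Since $B\ge0$ and $g$ minimizes $J_S$, the total loss of $g$ exceeds that of any grid function by at most

$$B(g,Z)\le\lambda\sum_jb_j\max_IZ_j(\partial I).$$

Apply Lemma 1 with $\theta=1+\rho/2$ and $r=2w$. By concavity, $\log(1+\rho/2)\ge\rho\log(3/2)$. So for each $j$,

$$\mathbb E\max_IZ_j(\partial I)\le\frac{\log N+2w}{\rho\log(3/2)}\le\frac{11h\log N}{\varepsilon}.$$

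For each $0\le t<h$, exactly $K/2^{t+1}$ thresholds have $b_j=2^t$. Hence $\lambda\sum_jb_j=\lambda hK/2\le Lh$, which proves the first claim.

Rounding a monotone function to the nearest multiple of $1/(K-1)$, with ties rounded up, keeps it monotone. It changes the risk by at most $L/K$. For the stated $h$ we have $\varepsilon m\le K\le4+2\varepsilon m$, and the remaining claims follow. $\blacksquare$

**Theorem 5.** BPR is $\varepsilon$-differentially private.

*Proof.* The argument follows the privacy proof in [NRW18]. The new ingredient is a shift that moves only $h$ weights for each affected record.

**Lemma 6.** For every grid function $g$ and every $x\in P$, there is a 0/1 vector $s(g,x)$ with exactly $h$ ones such that, for every grid function $g'$,

$$B\big(g,s(g,x)\big)-B\big(g',s(g,x)\big)\ge\lambda\,|g'(x)-g(x)|.$$

*Proof.* Let $v=g(x)$. We define two sets of thresholds.

- Start at $v$ and repeat $j\mapsto j-b_j$ until reaching 0. Let $T^-$ be the set of terms other than 0.
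- Start at $v+1$ and repeat $j\mapsto j+b_j$ until reaching $K$. Let $T^+$ be the set of terms other than $K$.

Each step of the first sequence clears the lowest set bit of $j$. Since $b_j=b_{K-j}$, each step of the second clears the lowest set bit of $K-j$. So $|T^-|$ and $|T^+|$ are the numbers of ones in the binary expansions of $v$ and $K-1-v$. These add up to $h$.

For $j\in T^+$ we have $x\in I_j(g)$. Choose a maximal element $u$ of $I_j(g)$ with $u\ge x$, and put a one in coordinate $(u,0)$ of level $j$. If $g'(x)\ge j$, then $g'(u)\ge j$, so $(u,0)\notin\partial I_j(g')$.

For $j\in T^-$ we have $x\notin I_j(g)$. Choose a minimal element $u$ of $P\setminus I_j(g)$ with $u\le x$, and put a one in coordinate $(u,1)$ of level $j$. If $g'(x)<j$, then $g'(u)<j$, so $(u,1)\notin\partial I_j(g')$.

This defines $s(g,x)$. The function $g$ collects all $h$ of these weights, so the left side of the claimed inequality is nonnegative. Let $v'=g'(x)$.

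If $v'>v$, then $g'$ misses the weight at every $j\in T^+$ with $j\le v'$. The corresponding $b_j$ telescope to $j^*-(v+1)\ge v'-v$, where $j^*$ is the first term of the second sequence that exceeds $v'$.

If $v'<v$, then $g'$ misses the weight at every $j\in T^-$ with $j>v'$. The corresponding $b_j$ telescope to $v-j^*\ge v-v'$, where $j^*$ is now the first term of the first sequence that is at most $v'$. $\square$

Let $S'$ be obtained from $S$ by replacing a record located at $x$ with one located at $x'$. Fix $g$, and let $s=s(g,x)+s(g,x')$. For any $g'$, the replacement changes the difference between the total losses of $g'$ and $g$ by at most

$$\lambda|g'(x)-g(x)|+\lambda|g'(x')-g(x')|.$$

The function $B$ is linear in the weights, so Lemma 6 gives, for all $z$ and $g'$,

$$J_{S'}(g',z+s)-J_{S'}(g,z+s)\ge J_S(g',z)-J_S(g,z).$$

Thus, if $g$ is the first minimizer for $(S,z)$, it is also the first minimizer for $(S',z+s)$. The map $z\mapsto z+s$ is injective, and

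$$\Pr[Z=z+s]=(1+\rho)^{-2h}\Pr[Z=z]\ge e^{-\varepsilon}\Pr[Z=z].$$

Summing over the $z$ that produce $g$ on $S$ shows that $g$ is at least $e^{-\varepsilon}$ times as likely on $S'$ as on $S$. $\blacksquare$

### 4.2 Example: Monotone Classification

Take labels in $\{0,1\}$, the loss $\ell(v,y)=|v-y|$, and $h=1$. Grid functions are then monotone classifiers, and BPR has expected excess error at most $11\log N/(\varepsilon m)$. This is the correct rate on every poset.

**Theorem 6.** Let $P$ be any nonempty poset, let $\varepsilon\le1/8$, and let $m\ge\log N/(4\varepsilon)$ be even. Every $\varepsilon$-differentially private algorithm that outputs a classifier has expected excess error at least $\log N/(192\,\varepsilon m)$ on some dataset of size $m$.

*Proof.* Let $d=\lceil(\log N)/3\rceil\le\log N$. Build a query tree by repeatedly querying a $\delta_0$-central element of the undecided set. By (1) and Fact 3, a node at depth $i$ is consistent with at least $N/8^i$ ideals. This exceeds 1 when $i<d$. So the tree is complete to depth $d$, and each of its $2^d$ paths is consistent with some ideal.

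View a path $\pi$ as a list of $d$ labeled points, with label 0 meaning "inside the ideal". Let $\mathrm{err}(g,\pi)$ be the number of these points that a classifier $g$ mislabels.

Let $r=2\lfloor1/(8\varepsilon)\rfloor$, so that $1/(8\varepsilon)\le r\le1/(4\varepsilon)$. The dataset $S_\pi$ contains $r$ copies of each labeled point of $\pi$. We pad it to size $m$ with pairs $(x_0,0),(x_0,1)$ for a fixed $x_0$. Each pair costs every classifier exactly one error. The excess error of $g$ on $S_\pi$ is therefore $r\cdot\mathrm{err}(g,\pi)/m$.

Draw $\pi$ uniformly. For any fixed $g$, the variable $\mathrm{err}(g,\pi)$ is binomial with parameters $d$ and $1/2$. Each $S_\pi$ differs from a fixed $S_{\pi_0}$ in at most $rd$ records. So any output is at most $e^{\varepsilon rd}\le e^{d/4}$ times as likely on $S_\pi$ as on $S_{\pi_0}$. If $g$ is the output on $S_\pi$, it follows that

$$\mathbb E\,e^{-\mathrm{err}(g,\pi)}\le e^{d/4}\Big(\frac{1+e^{-1}}2\Big)^d\le e^{-d/8}.$$

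Jensen's inequality gives $\mathbb E\,\mathrm{err}(g,\pi)\ge d/8$. Hence some $S_\pi$ has expected excess error at least $rd/(8m)\ge\log N/(192\,\varepsilon m)$. $\blacksquare$

The same lower bound holds for regression with the absolute loss. Indeed, thresholding a real-valued output at a uniformly random level preserves both its privacy and its expected loss on 0/1 labels. For this loss, and in the parameter range of Theorem 6, Theorem 4 is therefore optimal on every poset up to the factor $\log^2(2+\varepsilon m)$.

## 5 A Barrier

One might hope to implement the Linial–Saks strategy directly, perhaps with a weaker constant of centrality. The next theorem shows that this is as hard as approximate counting. Reductions of this kind go back to [FLST86, DMRT93], and we include a proof for completeness.

**Theorem 7.** Fix $0<\delta\le\delta_0$. Suppose that a polynomial time algorithm finds a $\delta$-central element of any nonempty poset with probability at least $2/3$. Then there is a fully polynomial randomized approximation scheme for counting ideals, and hence, by [DGGJ04], for #BIS.

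*Proof.* Given $P$ and an integer $k\ge1$, form a poset $R_t$ from two blocks. The lower block consists of $k$ disjoint, mutually incomparable copies of $P$. The upper block is an antichain of size $t$, placed above the entire lower block. Then

$$N(R_t)=N^k+2^t-1\ge\max(N^k,2^t).$$

An element of the lower block is omitted by at most $N^k$ ideals. If it is $\delta$-central, then $N^k\ge\delta2^t$. An element of the upper block belongs to $2^{t-1}$ ideals. If it is $\delta$-central, then $2^{t-1}\ge\delta N^k$.

Run the algorithm repeatedly on $R_t$ for each $t$ from 0 to $kn+\lceil\log(1/\delta)\rceil+1$, and record which block it selects more often. With high probability, every recorded block contains a $\delta$-central element. The first recorded block is then the lower one, and since $N\le2^n$, the last is the upper one.

Choose $t$ such that the lower block is recorded at $t$ and the upper block at $t+1$. Then $\delta2^t\le N^k\le2^t/\delta$. So $2^{t/k}$ approximates $N$ within a factor of $\delta^{-1/k}$. This factor is at most $1+\eta$ for some $k=O(1/\eta)$. $\blacksquare$

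PAS avoids this barrier because $2^{\Phi(Q)}$ need not be within a constant factor of $N(Q)$. Its analysis uses only the recurrence in Lemma 3 and the bound on the initial potential.

## 6 Conclusion and Open Questions

We have shown that the information-theoretic bound for searching a poset can be met, up to a small constant factor, in randomized polynomial time. Our algorithm uses randomness only to estimate $\Phi$, which suggests the main remaining question:

> *Is there a deterministic polynomial time algorithm that searches every poset with $O(\log N)$ queries?*

It would suffice to find a deterministically computable nonnegative potential of size $O(\log N)$ that satisfies Lemma 3 with some constant $\kappa>0$.

Two quantitative gaps also remain. Exact counting gives $\log N+O(w)$ queries, and we do not know whether an efficient algorithm can avoid our additional term $w\log(\log N/w)$. For private regression, our upper and lower bounds still differ by a factor of $\log^2(2+\varepsilon m)$.

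## References

[BS07] A. Barvinok and A. Samorodnitsky. Random weighting, asymptotic counting, and inverse isoperimetry. *Israel J. Math.*, 2007.

[CFJJM13] J. Cardinal, S. Fiorini, G. Joret, R. Jungers and J. I. Munro. Sorting under partial information (without the ellipsoid algorithm). *Combinatorica*, 2013.

[DGGJ04] M. Dyer, L. A. Goldberg, C. Greenhill and M. Jerrum. The relative complexity of approximate counting problems. *Algorithmica*, 2004.

[Dil50] R. P. Dilworth. A decomposition theorem for partially ordered sets. *Ann. of Math.*, 1950.

[DKMRV11] C. Daskalakis, R. Karp, E. Mossel, S. Riesenfeld and E. Verbin. Sorting and selection in posets. *SIAM J. Comput.*, 2011.

[DMN23] M. Dalirrooyfard, S. Mitrović and Y. Nevmyvaka. Nearly tight bounds for differentially private multiway cut. *NeurIPS*, 2023.

[DMNS06] C. Dwork, F. McSherry, K. Nissim and A. Smith. Calibrating noise to sensitivity in private data analysis. *TCC*, 2006.

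[DMRT93] D. Dubhashi, K. Mehlhorn, D. Ranjan and C. Thiel. Searching, sorting and randomised algorithms for central elements and ideal counting in posets. *FSTTCS*, 1993.

[FLST86] U. Faigle, L. Lovász, R. Schrader and G. Turán. Searching in trees, series-parallel and interval orders. *SIAM J. Comput.*, 1986.

[FX15] V. Feldman and D. Xiao. Sample complexity bounds on differentially private learning via communication complexity. *SIAM J. Comput.*, 2015.

[GKKM22] B. Ghazi, P. Kamath, R. Kumar and P. Manurangsi. Private isotonic regression. *NeurIPS*, 2022.

[GM59] E. N. Gilbert and E. F. Moore. Variable-length binary encodings. *Bell System Tech. J.*, 1959.

[HMJ13] T. Hazan, S. Maji and T. Jaakkola. On sampling from the Gibbs distribution with random maximum a-posteriori perturbations. *NIPS*, 2013.

[KK95] J. Kahn and J. H. Kim. Entropy and sorting. *J. Comput. Syst. Sci.*, 1995.

[LS85a] N. Linial and M. Saks. Searching ordered structures. *J. Algorithms*, 1985.

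[LS85b] N. Linial and M. Saks. Every poset has a central element. *J. Combin. Theory Ser. A*, 1985.

[NRW18] S. Neel, A. Roth and Z. S. Wu. How to use heuristics for differential privacy. arXiv, 2018; *FOCS*, 2019.

[PB83] J. S. Provan and M. O. Ball. The complexity of counting cuts and of computing the probability that a graph is connected. *SIAM J. Comput.*, 1983.

[Pic76] J.-C. Picard. Maximal closure of a graph and applications to combinatorial problems. *Management Science*, 1976.

[Ste87] G. Steiner. Searching in 2-dimensional partial orders. *J. Algorithms*, 1987.

[Tao18] Y. Tao. Entity matching with active monotone classification. *PODS*, 2018.

[TaS15] N. Ta-Shma. A simple proof of the Isolation Lemma. *ECCC*, 2015.

## A Implementing the Oracles

A *closure problem* asks to maximize a linear function of Boolean variables, subject to constraints of the form $\sigma\le\sigma'$. It reduces to one minimum cut, in a graph with a vertex for each variable and two terminals [Pic76]. Its optimal solutions are closed under coordinatewise minimum. The least one can be read from the residual graph of a maximum flow.

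### A.1 Maximum Weight Antichains

This reduction is standard. For each $x\in Q$, introduce variables $\tau_x\le\sigma_x$, and require $\sigma_u\le\tau_x$ whenever $x<u$. Maximize $\sum_xz_x(\sigma_x-\tau_x)$.

In any feasible solution, the set $\{x:\sigma_x=1,\ \tau_x=0\}$ is an antichain, and the objective equals its weight. Conversely, any antichain $A$ is obtained by letting $\sigma$ indicate the ideal generated by $A$, and letting $\tau$ indicate that ideal with $A$ removed. So the optimum is $M(Q,z)$.

### A.2 Proof of Theorem 3

Encode a grid function by the variables $\sigma_{j,x}=\mathbf 1[g(x)\ge j]$ for $1\le j<K$. The valid encodings are exactly those that satisfy $\sigma_{j+1,x}\le\sigma_{j,x}$, and $\sigma_{j,x}\le\sigma_{j,u}$ whenever $x<u$. Any function of $g(x)$ is affine in $\sigma_{1,x},\dots,\sigma_{K-1,x}$, so the total loss is affine in $\sigma$.

With the conventions $\min\emptyset=1$ and $\max\emptyset=0$, we have

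$$\mathbf 1\big[(u,0)\in\partial I_j(g)\big]=\min_{x>u}\sigma_{j,x}-\sigma_{j,u},\qquad \mathbf 1\big[(u,1)\in\partial I_j(g)\big]=\sigma_{j,u}-\max_{x<u}\sigma_{j,x}.$$

Replace each minimum by a new variable constrained to be at most each of its arguments. Replace each maximum by a new variable constrained to be at least each of its arguments. Both indicators have nonnegative coefficients in $-J_S$. So for fixed $\sigma$, maximizing over the new variables recovers exactly $-J_S(g,Z)$.

The result is a closure problem with $3n(K-1)$ variables. The $\sigma$-parts of its optimal solutions are exactly the encodings of the minimizers of $J_S(\cdot,Z)$. Its least optimal solution therefore encodes the pointwise smallest minimizer, which is also the lexicographically first. $\blacksquare$
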